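# Minimax Regret of Encouragement Rules under Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study how fast a policymaker can learn whom to encourage when treatment is self-selected and only an instrument can be manipulated. Liu (2026) bounds regret by the estimation errors of the propensity score and of the outcome regression. I construct an Empirical Welfare Maximization (EWM) rule whose regret is of smaller order. If the marginal treatment effect (MTE) is Hölder continuous with exponent $\tau$, the propensity error is raised to the power $1+\tau$, and in separable models the outcome error drops out. The policy may move individuals outside the joint support of the covariates and the instrument. In a partially linear model whose propensity score has smoothness $\rho>1/2$, I find the exact minimax rate, including its logarithmic factor. Regret of order $n^{-1/2}$ is attainable if and only if $\rho\tau\ge 1/2$.

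## 1 Introduction

A government can lower tuition, but families decide whether to enroll. Targeting such a subsidy requires two functions. The propensity score says who responds, and the MTE of Heckman and Vytlacil (2005) says what they gain. Nonparametric estimates of either converge slowly. This paper asks how much of that error must turn into lost welfare.

Liu (2026, Theorem 2) shows that plugging both estimates into the welfare criterion gives expected regret
$$O\big(\psi_n^{-1}\vee\phi_n^{-1}\vee n^{-1/2}\big),\tag{1}$$
where $\psi_n^{-1}$ is the error of the propensity score and $\phi_n^{-1}$ that of the outcome regression. Liu also proposes a doubly robust rule aimed at the rate $n^{-1/2}$, and leaves lower bounds open. The doubly robust rule needs a bounded and estimable density ratio between the manipulated and observed distributions of the covariates and the instrument. This excludes extrapolation, which is a main reason to use the MTE.

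Theorem 1 below replaces (1) by
$$O\big(\psi_n^{-(1+\tau)}\vee n^{-\sigma}\vee n^{-1/2}\big).\tag{2}$$
Here $\sigma$ is the effective smoothness of the outcome regression, whose usual estimation rate is $n^{-\sigma/(2\sigma+1)}$. In the separable models common in applications, $\sigma\ge1$ and the middle term is irrelevant. No density is estimated or required to be smooth. The hypotheses differ from Liu's: I use sieve and moment conditions in place of an assumed rate $\phi_n$, and for $\tau>0$ I need a propensity estimator that can be undersmoothed. I verify them for parametric, partially linear and nonparametric specifications.

Theorem 2 concerns the semiparametric model of Liu's Example 2, with quantitative support and rank conditions. Its minimax regret is of order
$$n^{-1/2}\ \vee\ \left\{\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\rho/(2\rho+1)}\right\}^{1+\tau}.\tag{3}$$
Hence the power $1+\tau$ in (2) cannot be increased. Table 1 gives examples.

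*Table 1: Regret with a partially linear MTE. Bound (1) is evaluated as if the outcome regression attained its usual rate with an observed regressor.*

| Propensity score | MTE | Bound (1) | This paper |
|---|---|---|---|
| parametric | bounded | $n^{-1/3}$ | $n^{-1/2}$ |
| $\rho=2$ | bounded | $n^{-1/3}$ | $n^{-2/5}(\log n)^{-3/5}$ |
| $\rho=1$ | $\tau=1/4$ | $n^{-1/3}$ | $n^{-5/12}(\log n)^{-5/6}$ |
| $\rho=1$ | $\tau=1/2$ | $n^{-1/3}$ | $n^{-1/2}$ |

**Related Literature:** The paper draws on three bodies of work.

The first is policy learning, following Kitagawa and Tetenov (2018) and Athey and Wager (2021). Sasaki and Ura (2024) and Burgh and Melo (2026) express welfare through the MTE. In the latter's bound, as in (1), a nonparametric first stage dominates the regret. Balancing methods (Kallus, 2018; Hirshberg and Wager, 2021) avoid density estimation when the regressors are observed. Here the relevant regressor is an unknown propensity score.

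The second studies generated regressors; see Mammen, Rothe and Schienle (2012), Hahn and Ridder (2013), and Wu et al. (2026). Sasaki and Ura (2023) give orthogonal scores for policy relevant treatment effects. These papers concern estimation and inference, whereas I characterize minimax regret.

The third, from which I borrow most, studies known functionals of a regression function or a high-dimensional parameter. Smoothness thresholds for root-$n$ estimation are treated by Nemirovski (2000). Koltchinskii and Li (2023) use Taylor expansions with products of independent estimators, under moment conditions like my Assumption 5. Undersmoothing on separate samples follows Newey and Robins (2018), and pairing fine scales of one function with coarse scales of another follows Robins et al. (2008). Logarithmic gains from high-order expansions, and lower bounds by moment matching, go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Han, Jiao and Mukherjee (2020). The additional difficulty here is that the functional is itself unknown and must be learned from the same mismeasured propensity score.

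**Organization:** Section 2 states the model and assumptions. Section 3 defines the rule and gives the two theorems. Section 4 allows more than two manipulations, and Section 5 concludes. The appendices contain all proofs.

## 2 Encouragement Rules with an Instrument

### 2.1 Setup

The data are $n$ independent copies of $(Y,D,X,Z)$, with treatment $D\in\{0,1\}$, outcome $Y=Y(D)$, covariates $X$ and instrument $Z$. Write $S=(X,Z)$ and $s=(x,z)$.

**Assumption 1** (Selection and Exclusion). $D=D(Z)$, where $D(z)=1\{p(X,z)\ge U\}$ and $U\mid S\sim\mathrm{Unif}[0,1]$. Each $Y(d)$ is integrable and $E[Y(d)\mid S,U]=E[Y(d)\mid X,U]$.

Let $\mathrm{MTE}(x,u)=E[Y(1)-Y(0)\mid X=x,U=u]$ and
$$\mu(x,u)=E[Y(0)\mid X=x]+\int_0^u\mathrm{MTE}(x,v)\,dv.$$
A prime denotes a derivative in $u$, so $\mu'=\mathrm{MTE}$. For a function $g(x,u)$ put $Tg(s)=g(x,p(s))$. Then $E[Y\mid S]=T\mu(S)$.

Two manipulations $\alpha_0,\alpha_1$ are given. Put $Z_d=\alpha_d(S)$ and $S_d=(X,Z_d)$, and let $Z_\circ=Z$ and $S_\circ=S$. The index $d$ below ranges over $\{\circ,0,1\}$. Let $\mathcal S$ be a set containing each $S_d$ almost surely, and write $f^d(S)=f(S_d)$.

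A binary encouragement rule $\pi$ sets the instrument to $Z_{\pi(S)}$. By Liu (2026, Corollary 2), its mean outcome is
$$W(\pi)=E[(T\mu)^0(S)]+E[\pi(S)\Gamma(S)],\qquad \Gamma=(T\mu)^1-(T\mu)^0 .$$
Its regret in a class $\Pi$ is $R(\pi)=\sup_{\tilde\pi\in\Pi}W(\tilde\pi)-W(\pi)$.

I write $P$ for expectation over a new observation with all estimates held fixed, $E_m$ for the average over a batch of size $m$, and $\|V\|_r=(E|V|^r)^{1/r}$. Positive constants $c,C$ may change from line to line. Suprema and maximizers over $\Pi$ are taken to be measurable.

### 2.2 Regularity Conditions

**Assumption 2** (Moments and VC-Class). $\Pi$ has finite VC-dimension, and $E[|Y|^r\mid S]\le C$ for some $r\ge2$ with $r>2\,\mathrm{VC}(\Pi)$.

**Assumption 3** (Smoothness of the MTE). For some $\tau\in[0,1]$, $|\mu|+|\mu'|\le C$ and $|\mu'(x,u)-\mu'(x,v)|\le C|u-v|^\tau$.

Put $q=1+\tau$. When $\tau=0$, the MTE is merely bounded.

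Let $\mathcal G_0\subset\mathcal G_1\subset\cdots$ be known finite-dimensional spaces of functions $g(x,u)$ that are continuous and piecewise $C^1$ in $u\in[0,1]$. Derivatives are taken from the right, except at $u=1$. The union of the spaces carries a known inner product with norm $\|\cdot\|$. Let $g_{[j]}$ be the projection of $g$ on $\mathcal G_j\ominus\mathcal G_{j-1}$, where $\mathcal G_{-1}=\{0\}$. The size of $g$ near the true propensity score is measured by a maximal function of Peetre type,
$$M_jg(s)=\sup_{v\in[0,1]}\frac{|g(x,v)|+2^{-j}|g'(x,v)|}{1+2^j|v-p(s)|}.$$

**Assumption 4** (Outcome Sieve). There are $\kappa\ge1$ and $C_*\ge1$ such that, for all $j$ and $g\in\mathcal G_j$:

(i) there are $\mu_j\in\mathcal G_j$ with $\mu_j-\mu_{j-1}\perp\mathcal G_{j-1}$ and $|\mu-\mu_j|+2^{-j}|\mu'-\mu_j'|\le C2^{-jq}$, where $\mu_{-1}=0$;

(ii) $E[Tg(S)^2]\ge \|g\|^2/C_*$, and $E[M_jg(S_d)^2]\le C_*\|g\|^2$ for each $d$;

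(iii) $\sup_{\mathcal S}M_jg\le C2^{\kappa j/2}\|g\|$.

The effective smoothness in (2) is $\sigma=q/\kappa$.

**Assumption 5** (Estimation of the Propensity Score). There are $a>\tau$ and $\psi_m\uparrow\infty$, with $\psi_m/m$ nonincreasing, such that for large $m$ and each $1\le t\le\psi_m^{\tau/a}$ an estimator $\hat p_{m,t}$ based on $m$ observations satisfies:

(i) $\sup_{s\in\mathcal S}\|\hat p_{m,t}(s)-p(s)\|_{3r}\le Ct/\psi_m$;

(ii) $\|P[w\,(\hat p_{m,t}-p)^d]\|_r\le C(t^{-a}/\psi_m+m^{-1/2})$ for each $d$ and each fixed $w(S)$ with $Pw^2\le1$.

The parameter $t$ measures undersmoothing, which raises the pointwise error and lowers the bias. If $\tau=0$, only $t=1$ is needed and (ii) follows from (i).

The next two examples are verified in Appendix B. All Hölder norms and coefficient vectors in them are bounded by $C$.

**Example 1** (Propensity Score). Let $p(s)=b(s)^\top\gamma+\theta(\tilde s)$ on $\mathcal S$. Here $b$ is known and bounded, $\tilde s$ is a subvector of $s$ in a unit cube, and $\theta$ is Hölder of order $\rho\dim(\tilde s)$. Suppose that each $\tilde S_d$ has a bounded density, that the density of $\tilde S$ is bounded away from zero on the cube, and that $E[\mathrm{Var}(b(S)\mid\tilde S)]\succeq c\,\mathrm{Id}$. If $\tau<2\rho$, Assumption 5 holds with $\psi_m=m^{\rho/(2\rho+1)}$ and $a=2\rho$.

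In a parametric model, any estimator with $\sup_s\|\hat p(s)-p(s)\|_{3r}\le Cm^{-1/2}$ can be used for every $t$, with $\psi_m=\sqrt m$.

**Example 2** (Outcome Regression). Let $\mu(x,u)=\tilde b(x,u)^\top\beta+G(\tilde x,u)$. Here $\tilde b$ is known, $\tilde x$ is a possibly empty subvector of $x$ in a unit cube, $\tilde b$ and $G$ satisfy Assumption 3, and $G(\cdot,u)$ is Hölder of order $\varsigma$ uniformly in $u$. Suppose that each $(\tilde X,p(S_d))$ has a bounded density, that the density of $(\tilde X,p(S))$ is bounded away from zero on its unit cube, and that $E[\mathrm{Var}(\tilde b(X,p(S))\mid\tilde X,p(S))]\succeq c\,\mathrm{Id}$. Then Assumption 4 holds with $\kappa=1+q\dim(\tilde x)/\varsigma$. In the separable case $\tilde x$ is empty, so $\kappa=1$.

If $G$ is absent, Assumption 4 holds with $\kappa=1$ as soon as $\tilde b(X,p(S))$ has second moment matrix at least $c\,\mathrm{Id}$.

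Dropping $b$ and $\tilde b$ and taking $\tilde s=s$ and $\tilde x=x$ gives a fully nonparametric model. With $\tilde s=z$ and $\tilde x$ empty, overlap is required only for the two scalars $Z$ and $p(S)$, one at a time. The point $S_1$ may then lie outside the support of $S$.

## 3 A Corrected EWM Rule and Its Regret Properties

### 3.1 The General Bound

The tuning parameters may depend on the constants in the assumptions.

*Step 1: correct for the estimated propensity score.* Fix a small $\eta\in(0,1]$ and $\lambda\in(\tau/a,1)$. For a batch size $m$, let $J=J_m$ be the largest integer with
$$2^J\le\eta\min\{\psi_m,\ m^{1/\kappa},\ m^{1/(2q)}\}.$$
On one batch compute $\hat p=\hat p_{m,1}$, clipped to $[0,1]$. On a second batch compute $\hat p_j=\hat p_{m,t_j}$ for $0\le j\le J$, where $t_j=\min\{2^{\lambda(J-j)},\psi_m^{\tau/a}\}$. If $\tau=0$, set $\hat p_j=\hat p$ instead. For $g\in\mathcal G_J$ define
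$$\hat Tg(s)=g(x,\hat p(s)),\qquad \hat Lg(s)=\hat Tg(s)+\sum_{j=0}^Jg_{[j]}'(x,\hat p(s))\{\hat p_j(s)-\hat p(s)\}.$$

*Step 2: fit the outcome regression.* Put $\omega=1/C_*$ and define $\zeta>1$ by $\zeta^{-3}=1-\omega^2/2$. Let $N=\lceil\log n/(2\log\zeta)\rceil$ and $m_i=\lfloor cn\zeta^{i-N}\rfloor$ for $1\le i\le N$. Start from $\hat\mu^{(0)}=0$. In round $i$, carry out Step 1 on new data with $m=m_i$. On a further new batch, define $\hat\mu^{(i)}\in\mathcal G_J$ by
$$\langle g,\hat\mu^{(i)}-\hat\mu^{(i-1)}\rangle=\omega\,E_m\big[\hat Tg(S)\{Y-\hat L\hat\mu^{(i-1)}(S)\}\big]\quad\text{for all }g\in\mathcal G_J.\tag{4}$$
This is a gradient-type iteration with geometrically growing batches, as in Friedlander and Schmidt (2012).

*Step 3: maximize empirical welfare.* Carry out Step 1 once more on new data with $m=m_N$. On a last batch, choose
$$\hat\pi\in\operatorname*{arg\,max}_{\pi\in\Pi}E_m[\pi\hat\Gamma],\qquad\hat\Gamma=(\hat L\hat\mu^{(N)})^1-(\hat L\hat\mu^{(N)})^0 .$$
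For small $c$, the three steps use at most $n$ observations.

**Theorem 1.** *Under Assumptions 1–5, for sufficiently small $\eta$,*
$$E[R(\hat\pi)]=O\big(\psi_n^{-(1+\tau)}\vee n^{-(1+\tau)/\kappa}\vee n^{-1/2}\big),$$
*uniformly over distributions that satisfy the assumptions with the same constants.*

The proof in Appendix A tracks the error of averages of $\hat\mu^{(i)}$, which is much smaller than its pointwise error. The correction in Step 1 needs the MTE, and a poor estimate of the MTE feeds back into the regression. The choices of $J$ and $t_j$ make this feedback a contraction, so iteration removes it.

In Examples 1 and 2, the regret exponent is
$$\min\Big\{\frac12,\ \frac{\rho(1+\tau)}{2\rho+1},\ \sigma\Big\}.$$
Inserting the usual regression rates in (1) gives $\min\{\rho/(2\rho+1),\sigma/(2\sigma+1)\}$, which is strictly smaller whenever $\tau>0$. Liu's empirical application pairs a parametric propensity score with a separable MTE. For that specification, under the conditions of the examples, a bounded MTE already yields $n^{-1/2}$.

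### 3.2 The Minimax Rate

Fix $\rho>1/2$, $\tau\in[0,1]$, $\dim(X)\ge1$ and a constant $\bar C$. Let $\mathcal M$ contain the distributions that satisfy Assumption 1 and the following conditions.

- **(M1)** $|X|,|Y|\le\bar C$, and each $Z_d$ lies in $[0,1]$.
- **(M2)** $p(s)=x^\top\gamma+\theta(z)$ on $\mathcal S$, and $\mu(x,u)=x^\top\beta_0+ux^\top\beta_1+G(u)$. The coefficient vectors and the order-$\rho$ Hölder norm of $\theta$ are bounded by $\bar C$, and $G$ satisfies Assumption 3 with constant $\bar C$.
- **(M3)** Each pair $(Z_d,p(S_d))$ has a density at most $\bar C$. The marginal densities of $Z$ and of $p(S)$ are at least $1/\bar C$ on $[0,1]$.
- **(M4)** The eigenvalues of $E[\mathrm{Var}(X\mid Z)]$ and $E[\mathrm{Var}((X,p(S)X)\mid p(S))]$ are at least $1/\bar C$.

The joint density bound in (M3) calls for a continuous covariate. Theorem 1 needs only the marginal bounds, so the joint bound matters only for the logarithmic factor. Put
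$$\varepsilon_n=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{\rho/(2\rho+1)}.$$

**Theorem 2.**

*(i) For any manipulations $\alpha_0,\alpha_1$ and any VC-class $\Pi$, there is a rule $\hat\pi$ with values in $\Pi$ such that*
$$\sup_{\mathcal M}E[R(\hat\pi)]=O\big(\varepsilon_n^{1+\tau}\vee n^{-1/2}\big).$$

*(ii) Let $\alpha_0(x,z)=z$ be the status quo and $\alpha_1(x,z)=z/2$ a half-price subsidy. Let $\Pi$ contain both constant rules, and let $\bar C$ be large enough. For large $n$, every possibly randomized rule $\hat\pi$ satisfies*
$$\sup_{\mathcal M}E[R(\hat\pi)]\ge c\big(\varepsilon_n^{1+\tau}\vee n^{-1/2}\big).$$

*In particular, for these manipulations and any VC-class containing the constant rules, regret $O(n^{-1/2})$ is attainable uniformly over $\mathcal M$ if and only if $\rho\tau\ge1/2$.*

When $\rho\tau\ge1/2$, the rule of Section 3.1 attains the bound. Otherwise Step 1 is replaced by an expansion of order $\log n$.

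**Remark 1.** Liu conjectured a lower bound of order $n^{-1/2}$. Part (ii) proves it in this model, and shows that it is not tight when $\rho\tau<1/2$. The term $\varepsilon_n^{1+\tau}$ remains even if the MTE, $\gamma$ and the distribution of $(X,Z)$ are known. It therefore cannot be removed by better estimation of densities or by any choice of score.

## 4 Extension to Many Manipulations

Step 2 does not involve the manipulations, so one fit serves a whole menu of them. Let $\mathcal A$ be a finite set of maps $\alpha(x,z)$. Write $S_\alpha=(X,\alpha(S))$ and $W(\alpha)=E[T\mu(S_\alpha)]$. In Step 3, let $\hat\alpha$ maximize $E_m[\hat L\hat\mu^{(N)}(S_\alpha)]$ over $\mathcal A$.

**Corollary 1.** *Suppose that Assumptions 1 and 3 hold, that $E[|Y|^r\mid S]\le C$ for some $r\ge2$, and that Assumptions 4 and 5 hold for $S$ and all $S_\alpha$ with common constants. Then*
$$E\Big[\max_{\alpha\in\mathcal A}W(\alpha)-W(\hat\alpha)\Big]\le C|\mathcal A|^{1/r}\big(\psi_n^{-q}\vee n^{-q/\kappa}\vee n^{-1/2}\big).$$

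This also covers continuously varying subsidies. Suppose that $p$ is Hölder in $z$ and that the maps are uniformly Lipschitz in a bounded finite-dimensional parameter. A grid of polynomial size then loses only $O(n^{-1/2})$ in welfare. If the assumptions hold for every $r$, the rate of Theorem 1 is attained up to a factor $n^\epsilon$ for any fixed $\epsilon>0$.

## 5 Conclusion

Encouragement rules can be learned faster than the functions that define their welfare. In the partially linear model, the minimax regret is (3), and the product $\rho\tau$ decides whether the parametric rate is possible. The rules here use known smoothness and design constants, and I have not studied adaptation or finite-sample performance. I also do not claim that Theorem 1 is sharp in the fully nonparametric model, where joint overlap supplies additional information.

## Appendix A Proofs

I use three standard inequalities for $r\ge2$. For a random function $f$ and fixed $w$, Minkowski's integral inequality gives
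$$\|(P[w^2f^2])^{1/2}\|_r\le(Pw^2)^{1/2}\sup_s\|f(s)\|_r.\tag{A.1}$$
For fixed $f$, Rosenthal's inequality gives
$$\|(E_m-P)f\|_r\le C_r\{m^{-1/2}(Pf^2)^{1/2}+m^{1/r-1}(P|f|^r)^{1/r}\}.\tag{A.2}$$
For independent elements $V_i$ of a Hilbert space, the Marcinkiewicz–Zygmund inequality (see Pinelis, 1994) gives
$$\Big\|\,\Big|\sum_i(V_i-EV_i)\Big|\,\Big\|_r\le C_r\Big(\sum_i\big\|\,|V_i|\,\big\|_r^2\Big)^{1/2}.\tag{A.3}$$

### A.1 A Contraction Lemma

Both upper bounds follow from the next lemma. Throughout, $\delta=\delta_m=2^{-Jq}$, and $\sup_h$ runs over the unit ball of $\mathcal G_J$.

**Lemma A.1.** *Let Assumptions 1–4 hold. For large $m$, let $J=J_m$ be nondecreasing, with $2^{J_{m'}-J_m}\le2m'/m$ for $m'\ge m$, $2^{\kappa J}\le m$ and $\delta\ge m^{-1/2}$. Let $\hat T,\hat L$ be random linear maps on $\mathcal G_J$. Suppose that for all $g\in\mathcal G_J$ with $\|g\|\le1$, all $w$ with $Pw^2\le1$, all $d$ and all $s\in\mathcal S$:*

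*(a) $\big\|\sup_h|P[\hat Tg\,\hat Lh-Tg\,Th]|\big\|_r\le\epsilon$ and $\big\|\sup_h|P[w(\hat Lh)^d]|\big\|_r\le C$;*

*(b) $\|P[\hat Tg\,(\hat L\mu_J-T\mu)]\|_r+\|P[w(\hat L\mu_J-T\mu)^d]\|_r\le C\delta$;*

*(c) $|\hat Tg|\le B\,M_Jg$ for a random function $B\ge1$ with*
$$\big\|B(s)\sup_h|\hat Lh(s)|\big\|_r\le\epsilon\sqrt m,\qquad\big\|B(s)(1+|\hat L\mu_J(s)|)\big\|_r\le C\delta\sqrt m.$$

*If $\epsilon$ is below a threshold depending only on $r$ and the constants in Assumption 4, then Steps 2 and 3, run with independent draws of these maps, give $E[R(\hat\pi)]\le C\delta_n$.*

*Proof.* For a random $e\in\mathcal G_J$ define $[\![e]\!]=\sup_{\|g\|\le1}\|\langle g,e\rangle\|_r$. If $F$ is a random linear functional independent of $e$, conditioning on $F$ gives
$$\|F(e)\|_r\le\big\|\sup_h|F(h)|\big\|_r\,[\![e]\!].\tag{A.4}$$

*One round.* Put $e=\hat\mu^{(i-1)}-\mu_J$ and $e_i=\hat\mu^{(i)}-\mu_J$, where $J=J_{m_i}$. Define $\Sigma$ on $\mathcal G_J$ by $\langle g,\Sigma h\rangle=P[Tg\,Th]$. Since $|Tg|\le M_Jg$, its eigenvalues lie in $[1/C_*,C_*]$. Hence $\mathrm{Id}-\omega\Sigma$ has norm at most $1-\omega^2$. For $\|g\|\le1$, equation (4) reads
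$$\begin{aligned}\langle g,e_i\rangle={}&\langle(\mathrm{Id}-\omega\Sigma)g,e\rangle-\omega P[\hat Tg\,\hat Le-Tg\,Te]\\&-\omega P[\hat Tg(\hat L\mu_J-T\mu)]+\omega(E_m-P)f,\end{aligned}$$
where $f=\hat Tg\,(Y-\hat L\mu_J-\hat Le)$. By (A.4), (a) and (b), the first three terms have total $L^r$ norm at most $(1-\omega^2+\epsilon)[\![e]\!]+C\delta$.

Let $H=C\delta+\epsilon[\![e]\!]$. By (c), (A.4) and Assumption 2, the $L^r$ norm of $f$ given $S=s$ is at most $\sqrt m\,H\,M_Jg(s)$. Assumption 4 and $2^{\kappa J}\le m$ give
$$P(M_Jg)^2\le C,\qquad (P(M_Jg)^r)^{1/r}\le Cm^{1/2-1/r}.$$
Apply (A.2) conditionally on the other batches, and then (A.1). This gives $\|(E_m-P)f\|_r\le CH$. For small $\epsilon$, therefore,
$$[\![e_i]\!]\le\zeta^{-3}[\![e]\!]+C\delta_{m_i}.$$

*Iteration.* Assumptions 4(i) and (ii) give $\|\mu_j\|\le C$ and $\|\mu_{j'}-\mu_j\|\le C2^{-jq}$ for $j'\ge j$. Thus $[\![e_1]\!]\le C$ and $[\![e_i]\!]\le\zeta^{-3}[\![e_{i-1}]\!]+C\delta_{m_{i-1}}$. Since $q\le2$, we have $\delta_{m_i}\le C\zeta^{2(N-i)}\delta_n$. Summing,
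$$[\![e_N]\!]\le C\zeta^{-3N}+C\delta_n\sum_{i\le N}\zeta^{-(N-i)}\le C\delta_n.$$

*Regret.* The map $\hat L$ in Step 3 is independent of $e_N$. By (a)–(c) and (A.4),
$$\|P[w(\hat L\hat\mu^{(N)}-T\mu)^d]\|_r\le C\delta_n(Pw^2)^{1/2},\qquad\sup_s\|\hat L\hat\mu^{(N)}(s)\|_r\le C\delta_n\sqrt m.\tag{A.5}$$
So the process $\pi\mapsto P[\pi(\hat\Gamma-\Gamma)]$ has $L^r$ increments at most $C\delta_n$ times the $L^2(P)$ distance. The covering number of $\Pi$ at radius $t$ is at most $Ct^{-2\mathrm{VC}(\Pi)}$ (Haussler, 1995), and its $r$th root is integrable on $(0,1)$. Chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5) gives
$$E\sup_\pi|P[\pi(\hat\Gamma-\Gamma)]|\le C\delta_n.$$
Given $\hat\Gamma$, the class $\{\pi\hat\Gamma\}$ is VC-subgraph with envelope $|\hat\Gamma|$. Their Theorem 2.14.1 and (A.5) give
$$E\sup_\pi|(E_m-P)[\pi\hat\Gamma]|\le Cm^{-1/2}E(P\hat\Gamma^2)^{1/2}\le C\delta_n.$$
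Finally, $R(\hat\pi)\le2\sup_\pi|E_m[\pi\hat\Gamma]-P[\pi\Gamma]|$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The conditions on $J$ in Lemma A.1 hold by construction. In verifying (a)–(c), constants do not depend on $\eta$. Define
$$\xi=2^J|\hat p-p|+\sum_{j\le J}2^j|\hat p_j-\hat p|,\qquad\bar Mh=\Big\{(M_Jh)^2+\sum_{j\le J}(M_jh_{[j]})^2\Big\}^{1/2}.$$
By Assumption 5(i) and $\lambda<1$,
$$\sup_s\|\xi(s)\|_{3r}\le C2^J\psi_m^{-1}\sum_{j\le J}2^{-(1-\lambda)(J-j)}\le C\eta.$$
By orthogonality, $E[\bar Mh(S_d)^2]\le2C_*\|h\|^2$ and $\sup\bar Mh\le C\sqrt{\eta m}\,\|h\|$. The definition of $M_j$ gives
$$|\hat Th|\le(1+\xi)M_Jh,\qquad|\hat Th-Th|\vee|\hat Lh-Th|\le\xi(1+\xi)\bar Mh.$$
Hence $|\hat Tg\,\hat Lh-Tg\,Th|\le2\xi(1+\xi)^2\,\bar Mg\,\bar Mh$ and $|\hat Lh|\le(1+\xi)^2\bar Mh$. Cauchy–Schwarz and (A.1) yield (a) with $\epsilon=C\eta$.

Write $\mu_{[j]}=\mu_j-\mu_{j-1}$. Assumptions 3 and 4(i) give $|\mu_{[j]}'|\le C2^{-j\tau}$, so $|\hat L\mu_J|\le C(1+\xi)$. Thus (c) holds with $B=1+\xi$ and $\epsilon=C\sqrt\eta$.

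It remains to check (b). If $\tau=0$, it follows from $|\hat L\mu_J-T\mu|\le C\delta(1+\xi)$. If $\tau>0$, write
$$\hat L\mu_J-T\mu=\big\{\mu_J(x,\hat p)+\mu_J'(x,\hat p)(p-\hat p)-\mu(x,p)\big\}+\sum_{j\le J}\mu_{[j]}'(x,\hat p)(\hat p_j-p).$$
The term in braces is bounded in absolute value by
$$C\big(2^{-Jq}+2^{-J\tau}|\hat p-p|+|\hat p-p|^q\big)\le C\delta(1+\xi)^2,$$
so it contributes $C\delta$ to (b). For the sum, condition on $\hat p$. This fixes $\hat Tg$ and $\mu_{[j]}'(x,\hat p)$, and leaves the law of $\hat p_j$ unchanged. Since $\|(P(\hat Tg)^2)^{1/2}\|_r\le C$, Assumption 5(ii) bounds the contribution by
$$C\sum_{j\le J}2^{-j\tau}\Big\{\frac{2^{-a\lambda(J-j)}+\psi_m^{-\tau}}{\psi_m}+m^{-1/2}\Big\}\le C\big(2^{-J\tau}\psi_m^{-1}+\psi_m^{-q}+m^{-1/2}\big)\le C\delta,$$
where I used $a\lambda>\tau>0$. Fix $\eta$ small and apply Lemma A.1. ∎

*Proof of Corollary 1.* The proof of (A.5) does not use $\Pi$ and applies to each $S_\alpha$. Taking $w=1$ and using (A.2) gives $\|E_m[\hat L\hat\mu^{(N)}(S_\alpha)]-W(\alpha)\|_r\le C\delta_n$. The expected maximum of these errors is at most $C|\mathcal A|^{1/r}\delta_n$, and regret is at most twice the maximum. ∎

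### A.3 Proof of Theorem 2(i)

Examples 1 and 2 apply with $\kappa=1$. If $\rho\tau\ge1/2$, then $\rho q/(2\rho+1)\ge1/2$ and Theorem 1 gives the claim. Assume $\rho\tau<1/2$. I construct new maps $\hat T,\hat L$ for Lemma A.1, using the sieve of Appendix B.

**Tuning.** For small constants $c_0$ and $\eta$, chosen in that order, put
$$K=c_0\log m,\qquad A=(K/m)^{\rho/(2\rho+1)},\qquad\Omega=\eta K/A.$$
Let $J$ be the largest integer with $2^J\le\eta\Omega$. Then $\delta\asymp\varepsilon_m^q$, which exceeds $m^{-1/2}$ by a positive power of $m$. The conditions on $J$ in Lemma A.1 hold for large $m$.

Put $K_\ell=\lceil K2^{-\ell\rho/2}\rceil$ for $\ell\ge0$, and let $\bar\ell=O(\log K)$ be the first index with $K_\ell=1$. Set
$$k_0=\lceil A^{-1/\rho}\rceil,\qquad k_\ell=2^\ell k_0\quad(\ell\le\bar\ell),\qquad k_{\bar\ell+1}=k_0\lceil m^{1/(2\rho)}/k_0\rceil.$$
Note that $k_0K/m\asymp A^2$. Since $\rho>1/2$, all $k_\ell$ are at most $m^{1-c}$.

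**Pilot estimates.** On one batch, run the regression of Appendix B with $k_0$ intervals to get $\hat p$, and with $k_{\bar\ell+1}$ intervals to get $\hat\gamma$. By (B.1), with probability at least $1-Cm^{-4}$,
$$\sup_{\mathcal S}|\hat p-p|\le C_0A,\qquad|\hat\gamma-\gamma|\le C\sqrt{\log m/m}.$$
The constant $C_0\ge1$ may depend on $c_0$, but not on $\eta$. There are $O(\log n)$ rounds, each with $m\ge c\sqrt n$, and regret is bounded. At a cost of $o(n^{-1/2})$, I may therefore condition on pilots that satisfy these bounds in every round. All expectations below are conditional on the pilots.

**Independent increments.** Draw a new batch whose size is Poisson with mean $m/K$. On each of $k_\ell$ equal intervals, regress $D-X^\top\hat\gamma$ on polynomials in $Z$ of degree at most $\rho$, as described in Appendix B. Add $x^\top\hat\gamma$ and call the result $\tilde p_\ell$. Poisson sampling makes the fits on different intervals independent. With $\bar p_\ell=E\tilde p_\ell$, (B.2) gives
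$$|\bar p_\ell-p|\le C\big(k_\ell^{-\rho}+\sqrt{\log m/m}\big),\qquad\|\tilde p_\ell(s)-p(s)\|_{2r}\le C\sqrt{k_\ell K/m}.\tag{A.6}$$

Set $\tilde p_{-1}=\bar p_{-1}=\hat p$. For $0\le\ell\le\bar\ell+1$ and $1\le i\le K_\ell$, let $V_{\ell i}$ be a copy of $\tilde p_\ell$ minus a copy of $\tilde p_{\ell-1}$. Every random copy uses its own batch. With $\Delta_\ell=EV_{\ell i}$, and after enlarging $C_0$,
$$|\Delta_\ell|\le C_0A2^{-\ell\rho},\qquad\|V_{\ell i}(s)\|_{2r}\le C_0A\sqrt{k_\ell/k_0}.\tag{A.7}$$

There are $O(K)$ copies, so a round uses $O(m)$ observations in expectation. For small $c$ in Step 2, all rounds together need more than $n$ observations only with exponentially small probability. In that event the rule returns an arbitrary element of $\Pi$. It thus suffices to analyze the rule on an infinite sample.

**The maps.** Let $\mathcal K$ be a real, even Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Put $\mathcal K_\Omega(v)=\Omega\mathcal K(\Omega v)$. Extend each $g(x,\cdot)$, $g\in\mathcal G_J$, to $\mathbb R$ by continuing its first and last linear pieces. With $\partial$ denoting differentiation and empty products equal to one, define
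$$\Phi_s=\prod_{\ell=0}^{\bar\ell+1}\Big(\sum_{i=0}^{K_\ell}\frac{V_{\ell1}(s)\cdots V_{\ell i}(s)}{i!}\,\partial^i\Big)\mathcal K_\Omega,\qquad\hat Lg(s)=\big(g(x,\cdot)*\Phi_s\big)(\hat p(s)).$$
Define $\hat T$ in the same way from an independent set of copies, omitting the factor $\ell=\bar\ell+1$.

I use the norms
$$|\varphi|_*=\int|\varphi(v)|(1+\Omega|v|)^2dv,\qquad|f|_s=\sup_{v\in\mathbb R}\frac{|f(v)|+2^{-J}|f'(v)|}{(1+2^J|v-p(s)|)^2}.$$
The linear extension satisfies $|g(x,\cdot)|_s\le M_Jg(s)$. For Schwartz functions with spectrum in $[-\Omega,\Omega]$,
$$|\varphi'|_*\le C_1\Omega|\varphi|_*\tag{A.8}$$
with a universal $C_1\ge1$. Indeed, $\varphi'=\varphi*\chi'$, where $\chi$ is a rescaled fixed Schwartz function with Fourier transform one on $[-\Omega,\Omega]$, and the weight is submultiplicative. Choose $\eta$ so that $\eta_0=C_0\eta\le1/(4eC_1)$.

**Size of the maps.** Since $\Omega|\hat p-p|\le K$, we have $|(f*\varphi)(\hat p(s))|\le(1+K)^2|\varphi|_*|f|_s$. By (A.8), $|\hat Tg|\le B\,M_Jg$, where
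$$B=(1+K)^2|\mathcal K_\Omega|_*\prod_{\ell\le\bar\ell}\ \sum_{i\le K_\ell}\frac{(C_1\Omega)^i|V_{\ell1}\cdots V_{\ell i}|}{i!}\ge1.$$
Likewise $|(f*\Phi_s)(\hat p(s))|\le\tilde B(s)|f|_s$, where $\tilde B$ uses the copies in $\hat L$ and includes the last factor.

By independence and (A.7), factor $\ell\le\bar\ell$ has $L^{2r}$ norm at most
$$\sum_{i\le K_\ell}\frac{(K2^{\ell/2})^i}{i!}\le2^{\ell K_\ell}\exp(K2^{-\ell/2}).$$
Also $\sum_{\ell\le\bar\ell}\ell K_\ell\le CK$. Therefore
$$\|B(s)\|_{2r}\le\Lambda,\qquad\|\tilde B(s)\|_{2r}\le\Lambda\sqrt{k_{\bar\ell+1}/k_0},\qquad\Lambda=m^{C_2c_0},$$
where $C_2$ depends only on $\rho$ and $\mathcal K$. Since $1/(4\rho)<1/(2\rho+1)$, the ratio $\sqrt{k_{\bar\ell+1}}/k_0$ decays polynomially. Fix $c_0$ so small that
$$\sup_s\|B(s)\tilde B(s)\|_r=o(\sqrt{k_0}),\qquad\Lambda m^{-1/2}\log^2m=o(\delta).\tag{A.9}$$

**Means of the maps.** By independence, $E\Phi_s$ is obtained by replacing each $V_{\ell i}$ with $\Delta_\ell$. By Taylor's formula, factor $\ell$ then equals the shift $\varphi\mapsto\varphi(\cdot+\Delta_\ell)$ composed with $\mathrm{Id}+\mathcal R_\ell$, where
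$$\mathcal R_\ell\varphi(v)=-\frac{\Delta_\ell^{K_\ell+1}}{K_\ell!}\int_0^1t^{K_\ell}\varphi^{(K_\ell+1)}(v-t\Delta_\ell)\,dt.$$
By (A.7), $y=\Omega|\Delta_\ell|\le\eta_02^{-\ell\rho/2}K_\ell$. By (A.8), the norm of $\mathcal R_\ell$ with respect to $|\cdot|_*$ is at most
$$(1+y)^2\frac{(C_1y)^{K_\ell+1}}{(K_\ell+1)!}\le\big(4eC_1\eta_02^{-\ell\rho/2}\big)^{K_\ell+1}\le4eC_1\eta_02^{-\ell\rho/2}.$$
These bounds sum to at most $C\eta_0$. All the operators commute and preserve the spectral restriction, and the shifts telescope. Hence
$$E(f*\Phi_s)(\hat p(s))=(f*\varphi_s)(\bar p_{\bar\ell+1}(s))\quad\text{with}\quad|\varphi_s-\mathcal K_\Omega|_*\le C\eta_0 .$$

By (A.6), both $\bar p_{\bar\ell+1}$ and $\bar p_{\bar\ell}$ are within $1/\Omega$ of $p$. Moreover, $|f(p+v)-f(p)|\le|f|_s\,2^J|v|(1+2^J|v|)^2$ and $2^J/\Omega\le\eta_0$. Integrating against the kernel gives
$$|E(f*\Phi_s)(\hat p(s))-f(p(s))|\le C\eta_0|f|_s.\tag{A.10}$$
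The same bound holds for the kernel of $\hat T$.

**Condition (a).** The two maps are independent. By (A.10) and Assumption 4(ii), the means of the two functionals of $h$ in (a) have norms at most $C\eta_0$ and $C$.

For their fluctuations, let $(F,\bar w)$ be either $(\hat Tg,M_Jg)$ with $d=\circ$, or $(w,|w|)$. In both cases $|F|\le B^d\bar w$. Split $h\mapsto P[F(\hat Lh)^d]$ according to which of the $k_0$ equal intervals $I$ contains $Z_d$. The summands are independent, because every partition used refines this one. By Cauchy–Schwarz, (B.3) and (A.1), the dual norm of summand $I$ has $L^r$ norm at most
$$Ck_0^{-1/2}\sup_s\|B(s)\tilde B(s)\|_r\,\big(P[\bar w^21\{Z_d\in I\}]\big)^{1/2}.\tag{A.11}$$
By (A.3) and (A.9), the fluctuation is $o(1)$. So (a) holds with $\epsilon=C\eta_0+o(1)$.

**Condition (b).** Subtract the tangent line of $\mu$ and put
$$f_s(v)=\mu_J(x,v)-\mu(x,p(s))-\mu'(x,p(s))(v-p(s)).$$
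Then $|f_s(p(s))|\le C\delta$ and $|f_s'(v)|\le C(2^{-J\tau}+|v-p(s)|^\tau)$ on $\mathbb R$. Hence $|f_s|_s\le C\delta$. Convolution with $\mathcal K_\Omega$ preserves affine functions. With $\check p=\hat p+\sum_\ell V_{\ell1}$, it follows that
$$\hat L\mu_J(s)-T\mu(s)=\mu'(x,p(s))\{\check p(s)-p(s)\}+(f_s*\Phi_s)(\hat p(s)).\tag{A.12}$$

The last term is bounded by $C\delta\tilde B$ and has mean $O(\delta)$ by (A.10). Since $|EF|\le C\bar w$, its integral against $F$ has mean $O(\delta)$. Its summands obey (A.11) with an extra factor $C\delta$, because $\Pr(Z_d\in I)\le C/k_0$. Its fluctuation is therefore $o(\delta)$.

In the first term, $\check p-p$ is $\bar p_{\bar\ell+1}-p=O(\sqrt{\log m/m})$ plus a signed sum of $2\bar\ell+3$ centered copies. Split a centered copy over its own $k_\ell$ intervals. By (A.3), (A.6) and the bounded density of $Z_d$, for any fixed $w$,
$$\|P[w(\tilde p_\ell-\bar p_\ell)^d]\|_r\le C\sqrt{K/m}\,(Pw^2)^{1/2}.$$
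Condition on $F$ and use $\|(PF^2)^{1/2}\|_r\le C\Lambda$. The first term then contributes at most $C\Lambda m^{-1/2}\log^2m=o(\delta)$. This proves (b).

**Condition (c).** By Assumption 4(iii) and (A.9),
$$\big\|B\sup_h|\hat Lh|\big\|_r\le C2^{J/2}\|B\tilde B\|_r=o(\sqrt{\Omega k_0})=o(\sqrt m).$$
By (A.6), $\|\check p(s)-p(s)\|_{2r}\le C$. Then (A.12) gives $\|B(1+|\hat L\mu_J|)\|_r\le C\Lambda+C\delta\sqrt{k_0}\le C\delta\sqrt m$. For small $\eta$, Lemma A.1 yields regret $O(\varepsilon_n^q)$. ∎

### A.4 Proof of Theorem 2(ii)

Take $X$ scalar. Further covariates can be independent random signs with zero coefficients. Put
$$K=\lceil\log n\rceil,\qquad k=\lceil(n/K)^{1/(2\rho+1)}\rceil,\qquad A=k^{-\rho}/16,\qquad h=A/K\asymp\varepsilon_n.$$

**Construction.** Fix a smooth nonincreasing $\theta_0$ equal to $0$ on $[0,1/2]$ and to $-1/4$ on $[3/4,1]$. Split $[3/8,1/2]$ into $k$ equal intervals. Let $\varphi_j$ be a rescaled fixed smooth bump with values in $[0,1]$, supported inside interval $j$ and equal to one on its middle half. For $|\vartheta_j|\le A$, set
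$$p(x,z)=x+\theta(z),\qquad\theta=\theta_0+\sum_{j\le k}\vartheta_j\varphi_j.$$
Let $\mathcal E$ be the set of $z$ for which $z/2$ lies in one of the middle halves. It is a subset of $[3/4,1]$ of measure $1/8$.

Fix a smooth $\Psi$ with $\Psi(t+1)=-\Psi(t)$ and $\Psi=1$ on $[0,1/2]$. Fix a smooth $\chi$ equal to $0$ on $[0,1/2]$ and to $1$ on $[9/16,1]$. Put
$$G(u)=h^q\chi(u)\Psi(u/h),\qquad\mathcal H=\{x\in[5/8,3/4]:\Psi(x/h)=1\}.$$
For large $n$, $\mathcal H$ has measure at least $1/64$.

Let $Z$ be uniform on $[0,1]$. Given $Z$, let $X$ be uniform on $[0,1]$ if $Z\le1/4$, on $\mathcal H$ if $Z\in\mathcal E$, and on $[1/4,3/8]$ otherwise. Let $U$ be uniform and independent of $S$. Set $Y(0)=0$ and $Y(1)=G'(U)$, so that $\mu=G$.

**Membership in $\mathcal M$.** The Hölder norm of $\theta$ is bounded since $A\le k^{-\rho}$. The bounds $|G'|\le Ch^\tau$ and $|G''|\le Ch^{\tau-1}$ give Assumption 3. Both $p(S)$ and $p(S_1)$ lie in $[0,1]$. The conditional density of $X$ is bounded, and the group $Z\le1/4$ gives $p(S)$ a density of at least $1/4$. This proves (M1)–(M3).

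The same group gives $E[\mathrm{Var}(X\mid Z)]\ge1/48$. Given $p(S)=u\in[0,1/8]$, the values $X=u$ and $X=u+1/4$ each have probability at least $c$. They arise from $Z\le1/4$ and from $Z\in[3/4,1]\setminus\mathcal E$. So $\mathrm{Var}(X\mid p(S)=u)\ge c$ on an interval, which gives (M4).

**Two priors.** Let $Q+K$ be Binomial$(2K,1/2)$. Under the prior $+$, the $\vartheta_j$ are independent copies of $hQ$ conditioned on $Q$ being even. Under the prior $-$, condition on $Q$ being odd. For every polynomial $f$ of degree below $2K$,
$$\sum_i(-1)^i\binom{2K}{i}f(i)=0.$$
Hence the two laws of $\vartheta_j$ have the same moments of order below $2K$.

If $Z\le1/4$, the subsidy leaves $p$ unchanged. For the other individuals outside $\mathcal E$, both propensity scores lie in $[0,7/16]$, where $G=0$. If $Z\in\mathcal E$, then $p(S)\le1/2$ and $p(S_1)=X+\vartheta_j\ge9/16$, so the gain is $h^q(-1)^{\vartheta_j/h}$.

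Thus $\Gamma=\pm h^q1\{Z\in\mathcal E\}$ for every draw from the prior $\pm$. The two regrets of any $\pi$ are nonnegative and sum to $h^q/8$. The two Bayes risks of any statistical rule therefore sum to at least $h^q(1-\mathrm{TV})/8$, where TV is the total variation distance between the two mixture laws of the sample.

**The distance.** Only observations with $Z\in[3/8,1/2]$ have a law that depends on $\vartheta$. For them, $D=1$ implies $U\le7/16$, so $Y=0$ always.

Condition on all covariates and instruments. The likelihood ratio of interval $j$, relative to $\vartheta_j=0$, is $\prod_i(1+\vartheta_ja_i)$. The product runs over its $n_j$ observations, and
$$a_i=\frac{\varphi_j(Z_i)(D_i-X_i)}{X_i(1-X_i)}.$$
Under $\vartheta_j=0$, the $a_i$ are independent and centered, with $Ea_i^2\le6$. Products over distinct subsets are orthogonal, and those of size below $2K$ cancel between the two mixtures. So the conditional distance for interval $j$ satisfies
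$$\mathrm{TV}_j^2\le\sum_{l\ge2K}\binom{n_j}{l}(6A^2)^l.$$
Now $E\binom{n_j}{l}\le(n/(8k))^l/l!$ and $nA^2/k\le K/256$. Hence
$$E\,\mathrm{TV}_j^2\le\sum_{l\ge2K}(e/512)^l\le2e^{-4K}.$$
The conditional mixtures are products over intervals, so $\mathrm{TV}\le\sqrt2\,ke^{-2K}\to0$. This gives the lower bound $c\varepsilon_n^q$. The function $G$, the coefficient $\gamma$ and the law of $S$ are the same throughout, as claimed in Remark 1.

**The parametric term.** Keep the same law of $(S,U)$ and set $\vartheta=0$. Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ be independent of $(S,U)$ with mean $\pm1/(4\sqrt n)$. Both laws belong to $\mathcal M$, and
$$\Gamma=\pm\frac{\theta_0(Z/2)-\theta_0(Z)}{4\sqrt n}.$$
The numerator is nonnegative with mean at least $1/16$, so the two regrets sum to at least $1/(64\sqrt n)$. The Kullback–Leibler divergence between the samples is at most $3/16$. Pinsker's inequality gives $\mathrm{TV}\le1/2$, and the bound $cn^{-1/2}$ follows. ∎

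## Appendix B Verification of Assumptions 4 and 5

### B.1 Example 1

Split the cube into $k\le m^{1-c}$ equal cells. Let $\mathcal B$ contain the functions $f=b^\top\gamma_f+\theta_f$, where $\theta_f$ is a polynomial of degree at most $\rho\dim(\tilde s)$ on each cell. Put $\mathcal N(f)=|\gamma_f|^2+\int\theta_f^2$.

The rank condition gives $Pf^2\ge c|\gamma_f|^2$. Also $P\theta_f^2\le2Pf^2+C|\gamma_f|^2$. With the density bounds, this gives
$$Pf^2\asymp\mathcal N(f),\qquad P(f^d)^2\le C\mathcal N(f),\qquad\sup_{\mathcal S}f^2\le Ck\,\mathcal N(f).$$
By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), $E_mf^2/Pf^2\in[1/2,3/2]$ for all nonzero $f\in\mathcal B$, except with probability $Cke^{-m/(Ck)}$. The observable event that $c\,\mathcal N(f)\le E_mf^2\le C\mathcal N(f)$ on $\mathcal B$ thus fails with probability smaller than any power of $1/m$. On this event let $\hat p$ be the least squares fit of $D$ in $\mathcal B$. Otherwise set $\hat p=0$.

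Take $p_k=b^\top\gamma+\theta_k\in\mathcal B$ with $|p-p_k|\le Ck^{-\rho}$. On the event, $\hat p-p_k=f+\nu$, where $f$ is the fit of $p-p_k$ and $\nu$ is the fit of $D-p(S)$.

Since $E_mf^2\le Ck^{-2\rho}$, we have $|\gamma_f|\le Ck^{-\rho}$. By the normal equations, on each cell $I$ the polynomial $\theta_f$ is the fit of $p-p_k-b^\top\gamma_f=O(k^{-\rho})$. Hence
$$\int_I\theta_f^2\le Ck^{-2\rho}E_m1_I\le Ck^{-2\rho-1},$$
and so $\sup|f|\le Ck^{-\rho}$.

Let $F$ be a linear functional on $\mathcal B$ with $|F(\cdot)|\le H\mathcal N(\cdot)^{1/2}$. Then $F(\nu)=E_m[f_F\,(D-p)]$, where $f_F$ depends only on the regressors and $E_mf_F^2\le CH^2$. By Hoeffding's inequality, $F(\nu)$ is conditionally centered and sub-Gaussian with scale $CH/\sqrt m$. Point evaluation has $H\le C\sqrt k$. The functional $f\mapsto P[wf^d]$ has $H\le C$ when $Pw^2\le1$.

Choose $k\asymp t^2m^{1/(2\rho+1)}$. Then $k\le Cm^{(1+\tau)/(1+2\rho)}$, $\sqrt{k/m}\asymp t/\psi_m$ and $k^{-\rho}\asymp t^{-2\rho}/\psi_m$. This proves Assumption 5. In the parametric case, (ii) follows directly from (A.1).

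Appendix A.3 uses two further consequences. First, a union bound over the $O(k)$ coefficients of $\nu$ gives, with probability at least $1-Cm^{-4}$,
$$\sup_{\mathcal S}|\hat p-p|\le C\big(k^{-\rho}+\sqrt{k\log m/m}\big),\qquad|\hat\gamma-\gamma|\le C\big(k^{-\rho}+\sqrt{\log m/m}\big).\tag{B.1}$$

Second, fix $\hat\gamma$ with $|\hat\gamma-\gamma|\le1$, and take a Poisson batch of mean size $\bar m$, with $k\le\bar m^{1-c}$. Fit
$$D-X^\top\hat\gamma=\theta(Z)+X^\top(\gamma-\hat\gamma)+(D-p(S))$$
by a polynomial on each interval $I$. Set the fit on $I$ to zero unless $\bar m^{-1}\sum_{Z_i\in I}f(Z_i)^2$ lies between $c\int_If^2$ and $C\int_If^2$ for all polynomials $f$ of the given degree. Bernstein's inequality for Poisson sums, applied to the finitely many Gram entries, bounds the probability of that failure by $Ce^{-\bar m/(Ck)}$. The error is bounded when it occurs. Otherwise, the argument above splits the error into a term $O(k^{-\rho}+|\hat\gamma-\gamma|)$ and a conditionally centered sub-Gaussian term of scale $C\sqrt{k/\bar m}$. For the resulting estimator $\tilde p$,
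$$\begin{aligned}|E\tilde p-p|&\le C\big(k^{-\rho}+|\hat\gamma-\gamma|\big),\\ \|\tilde p(s)-p(s)\|_{2r}&\le C\big(k^{-\rho}+|\hat\gamma-\gamma|+\sqrt{k/\bar m}\big).\end{aligned}\tag{B.2}$$

### B.2 Example 2

Let $\mathcal Q_j^u$ be the Lebesgue $L^2$ projection onto continuous piecewise linear functions of $u$ with mesh $2^{-j}$. Its sup-norm operator norm is at most 3 (Ciesielski, 1963). Let $\mathcal Q_j^x$ be the projection onto piecewise polynomials in $\tilde x$ of degree at most $\varsigma$, on dyadic cubes of side $2^{-\lceil jq/\varsigma\rceil}$.

Let $\mathcal G_j$ contain the functions $g=\tilde b^\top\beta_g+G_g$ with $G_g$ in the range of $\mathcal Q_j^u\mathcal Q_j^x$, and put $\|g\|^2=|\beta_g|^2+\int G_g^2$. The rank and density conditions give $E[Tg(S)^2]\ge c\|g\|^2$, exactly as in Appendix B.1. In particular, the representation of $g$ is unique.

Put $\mu_j=\tilde b^\top\beta+\mathcal Q_j^u\mathcal Q_j^xG$. The projections are nested, which gives the orthogonality in Assumption 4(i). The linear interpolant of $G(\tilde x,\cdot)$ has error $O(2^{-jq})$, and its derivative has error $O(2^{-j\tau})$. Also $|G-\mathcal Q_j^xG|\le C2^{-jq}$. Boundedness of $\mathcal Q_j^u$ then gives $|\mu-\mu_j|\le C2^{-jq}$. The difference between $\mathcal Q_j^u\mathcal Q_j^xG$ and the interpolant is a linear spline of size $O(2^{-jq})$, so its slope is $O(2^{-j\tau})$. This proves (i).

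Let $a_{il}$ be the supremum of $|G_g|+2^{-j}|G_g'|$ on the product of cube $i$ and interval $l$. These boxes have volume of order $2^{-\kappa j}$. Equivalence of norms on polynomials gives $\sum a_{il}^2\le C2^{\kappa j}\int G_g^2$. If $(\tilde x,p(s))$ lies in box $(i,l)$, then
$$M_jg(s)^2\le C|\beta_g|^2+C\sum_{l'}\frac{a_{il'}^2}{(1+|l-l'|)^2}.$$
This gives (iii). Each box has probability at most $C2^{-\kappa j}$ under $S_d$, and summing over boxes completes (ii). If $G$ is absent, take every $\mathcal G_j$ to be the span of $\tilde b$, and take $\mu_j=\mu$.

Finally, under (M3), the probability that $Z_d$ lies in an interval $I$ and $p(S_d)$ lies in a given dyadic interval of length $2^{-j}$ is at most $\bar C|I|2^{-j}$. The same summation gives
$$E\big[1\{Z_d\in I\}\,M_jg(S_d)^2\big]\le C|I|\,\|g\|^2.\tag{B.3}$$
∎
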